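\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}

\title{\textbf{The cost of unobserved pairings in learning interaction and diffusion kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost when the drift and diffusion kernels of a stochastic binary-interaction model are learned without knowing who interacts with whom. The data are one trajectory of $N$ agents in $\R^d$ over $M$ steps of fixed length, together with $s$ of the $N/2$ interacting pairs at each step. For radial kernels of H\"older regularity $\beta$, Gaussian noise, known long-range attraction and initial data uniform on a cube, the minimax $L^2$ rate for each kernel is
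\[
\min\Big\{N^{-\frac{\beta}{2\beta+d+2}},\ \big((s+1)M\big)^{-\frac{\beta}{2\beta+1}}\Big\}.
\]
This holds for all $N,M,s$, with no logarithmic loss and no coercivity assumption. After the first step, all the unobserved pairs of a step are therefore worth about one observed pair. Hiding the pairs also brings the dimension back into the rate. The lower bound rests on a switching identity that controls the Fisher information of a mixture over perfect matchings, and the upper bound is attained by a mean-field regression. The loss is not determined by the mean-field limit: in an example where Gaussian noise excludes every polynomial rate, uniform noise of the same variance allows the rate $N^{-\beta/(2\beta+1)}$.
\end{abstract}

\section{Introduction}

Many models of collective behavior are built from random encounters between two agents. Such binary rules underlie kinetic descriptions of opinion formation and wealth exchange \cite{PT}, as well as random-batch simulation methods \cite{JLL}. A record of the agents' states usually omits the encounters themselves. Albi, Alla and Calzola \cite{AAC} recently studied how to recover the drift and diffusion kernels from such a record. They replace the missing partner by a random-batch or a mean-field average, obtain accurate numerical reconstructions, and bound the drift error on a given basis under a coercivity assumption. This leads to the question of what the missing pairing costs, and whether a method that tries to infer the pairs can do better than one that averages over them.

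Learning theory has mostly treated systems in which each agent feels the average of all the others \cite{BFHM,LZTM,LMT}. For fixed $N$ and many independent samples, radial kernels are learned at a one-dimensional rate, and Wang, Seroussi and Lu \cite{WSL} obtain the sharp rate in a static model. The behavior for growing $N$ is raised as a problem there and in \cite[\S7.4 of the arXiv version]{LZTM}, which asks whether the bounds remain independent of the dimension. For large $N$ one meets a deconvolution problem. A logarithmic lower bound for independent McKean--Vlasov particles is proved in \cite{BPZ}, while polynomial upper bounds follow from rough initial data \cite{NPR,AOS}. Upper bounds for an interaction in the diffusion coefficient appear in \cite{APP}. These results do not give lower bounds for binary dynamics. There, each increment has a mixture law that depends nonlinearly on the kernels, and the increments are coupled through the matching.

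Hidden matchings are the subject of the broken sample problem \cite{DG,BH,JWX} and of the theory of permutation mixtures \cite{HN}. A central finding of these works is that, under suitable conditions, the mixture stays at bounded $\chi^2$ distance from a product law. We need instead to compare two nearby mixtures, with a bound that is quadratic in their separation and can be summed along a trajectory. The bound must also hold for an arbitrary configuration of agents.

In this work we prove such a bound, and use it to find the minimax rates for both kernels jointly in the number of agents, of steps and of observed pairs. To our knowledge, these are the first minimax rates for kernel recovery with unobserved pairings. All estimates concern a single trajectory of the finite system, and none uses propagation of chaos.

Section~\ref{sec:model} describes the model and the data. Section~\ref{sec:reg} introduces the estimator and the information inequality, and Section~\ref{sec:rates} states the minimax estimates. Section~\ref{sec:noise} examines the role of the noise, and Section~\ref{sec:concl} concludes. The proofs are given in the appendices.

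\section{Binary interaction dynamics with partially observed pairs}\label{sec:model}

Let $N\ge2$ be even and fix a time step $h=\Delta t>0$. We consider the binary rule of \cite{AAC} with radial kernels,
\begin{equation}\label{eq:model}
x_i^{n+1}=x_i^n+hF(z_i^n)+\sqrt h\,D(|z_i^n|)\,\xi_i^n,
\qquad z_i^n=x_{\pi^n(i)}^n-x_i^n,\qquad F(z)=P(|z|)z,
\end{equation}
for $n=0,\dots,M-1$. Here $\pi^n$ is a uniform perfect matching of $\{1,\dots,N\}$, the $\xi_i^n$ are standard Gaussian vectors in $\R^d$, and the $x_i^0$ have a bounded density $f_0$. All these variables are independent.

We observe $X^n=(x_1^n,\dots,x_N^n)$ for $0\le n\le M$. At each step, $s$ pairs of $\pi^n$ are also disclosed, chosen uniformly and independently of the states and the noise. The cases $s=0$ and $s=N/2$ are the settings of unknown and known interaction matrices in \cite{AAC}. We write $U^n$ for the set of the $N'=N-2s$ agents whose partners are not disclosed.

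\paragraph{Admissible kernels}
Fix $\beta,B>0$ and $0<\sigma_0\le\sigma$. Fix also a reference kernel $P_*$ such that $z\mapsto P_*(|z|)$ is smooth and $F_*(z)=P_*(|z|)z$ is bounded. The class $\mathscr A$ consists of the pairs $(P,D)$ with $D\ge\sigma_0$ for which
\[
z\mapsto P(|z|)-P_*(|z|),\qquad z\mapsto D(|z|)^2-\sigma^2
\]
vanish for $|z|\ge1$ and have $C^\beta(\R^d)$ norm at most $B$. For integer $\beta$, we read $C^\beta$ as $C^{\beta-1,1}$. Thus the kernels are unknown on a bounded range of distances, normalized to $[0,1]$. We call $P_*$ \emph{confining} if $\liminf_{r\to\infty}rP_*(r)>0$, as for $P_*(r)=(1+r^2)^{-1/2}$. The reconstruction errors are
\[
E_P=\|\widehat F-F\|_2,\qquad E_D=\|\widehat D^2(|\cdot|)-D^2(|\cdot|)\|_2,
\]
where $\|\cdot\|_2$ is the norm of $L^2(\R^d)$.

\paragraph{Notation}
We write $\widetilde g(\omega)=\int e^{-\mathrm i\omega\cdot z}g(z)\,dz$, $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $\|g\|_{H^t}^2=\int\langle\omega\rangle^{2t}|\widetilde g|^2$. Positive constants $c,C$ may depend on the fixed quantities, including $h$, $d$ and $f_0$. They never depend on $N,M,s$ or on $(P,D)\in\mathscr A$.

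\section{Regression and information with unknown interaction pairs}\label{sec:reg}

\subsection{Mean-field regression on a finite net}

Let $\cF_n$ be generated by $X^0,\dots,X^n$, the matchings before step $n$, and the pairs disclosed up to and including step $n$. For a scalar or vector function $g$, put
\[
(\Theta^ng)_i:=\E[g(z_i^n)\mid\cF_n]=
\begin{cases}
g(z_i^n),& i\notin U^n,\\[1mm]
\dfrac1{N'-1}\displaystyle\sum_{j\in U^n\setminus\{i\}}g(x_j^n-x_i^n),& i\in U^n.
\end{cases}
\]
These quantities can be computed from the data. We set $Q_n(g)=\sum_i|(\Theta^ng)_i|^2$ and $Q=\sum_{n<M}Q_n$.

We use two choices of response $Y$ and target $G$:
\[
Y_i^n=\frac{x_i^{n+1}-x_i^n}{h},\quad G=F,
\qquad\text{and}\qquad
Y_i^n=\frac{|x_i^{n+1}-x_i^n|^2}{dh},\quad G=\Sigma:=D^2+\frac hd|F|^2.
\]
In both cases $\E[Y_i^n\mid\cF_n]=(\Theta^nG)_i$. Let $\cG$ be the set of targets obtained as $(P,D)$ ranges over $\mathscr A$. For a deterministic finite net $\cS\subset\cG$, specified in Appendix~\ref{app:upper}, we define
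\begin{equation}\label{eq:est}
\widehat G\in\argmin_{G'\in\cS}\ \sum_{n=0}^{M-1}\sum_{i=1}^N\big|Y_i^n-(\Theta^nG')_i\big|^2,
\qquad
\widehat D^2=\max\Big\{\sigma_0^2,\ \widehat\Sigma-\frac hd|\widehat F|^2\Big\}.
\end{equation}
For $s=0$ this is a version of the mean-field regression of \cite{AAC}. It uses the exact empirical measure in place of a histogram, minimizes over a net, and removes the drift contribution from the second moment.

\subsection{Fisher information of an unobserved matching}

The regression \eqref{eq:est} ignores the dependence between the increments of two partners. The next result bounds what can be gained from this dependence.

\begin{theorem}\label{thm:info}
Let $N\ge4$ be even. For $i\ne j$, let $q_{ij}$ be probability densities depending differentiably on a real parameter, with derivatives $\dot q_{ij}$ of integral zero. Let $\pi$ be a uniform perfect matching and, given $\pi$, let $Y_i\sim q_{i\pi(i)}$ be independent. Suppose that, for some positive function $q_*$ and all $i\neq j$,
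\[
q_{ij}\ge q_*,\qquad \|q_{ij}\|_*^2\le\Gamma,\qquad\text{where }\|u\|_*^2:=\int \frac{u^2}{q_*}.
\]
Then the Fisher information $I$ of $(Y_1,\dots,Y_N)$ satisfies, with an absolute constant $C$,
\begin{equation}\label{eq:info}
I\le C\,\Gamma^3\Bigg(\sum_{i=1}^N\Big\|\frac1{N-1}\sum_{j\ne i}\dot q_{ij}\Big\|_*^2
+\frac1{N(N-1)}\sum_{i\ne j}\|\dot q_{ij}\|_*^2\Bigg).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:info}. The first term involves only the marginal laws of the $Y_i$. The second is an average over pairs, so it has the size of the information in a single pair. If $\pi$ were observed, the corresponding term would be $N$ times larger.

\section{Minimax error estimates for the reconstructed kernels}\label{sec:rates}

We say that $f_0$ has regularity $\alpha\ge0$ if
\begin{equation}\label{eq:alpha}
\int_{|\omega|>\lambda}|\widetilde f_0(\omega)|^2\,d\omega\le C\lambda^{-2\alpha},\qquad\lambda\ge1.
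\end{equation}
Every bounded density has regularity $0$, and a Gaussian density has every regularity. The uniform density on a cube has regularity $1/2$, by \eqref{eq:cube} below. Set
\[
\varepsilon_\alpha=\min\Big\{N^{-\frac{\beta}{2\beta+2\alpha+d+1}},\ \big((s+1)M\big)^{-\frac{\beta}{2\beta+1}}\Big\}.
\]

\begin{theorem}\label{thm:lower}
Let $f_0$ be bounded and of regularity $\alpha$. There is $c>0$ such that, for all even $N\ge2$, all $M\ge1$, all $0\le s\le N/2$ and every estimator,
\[
\sup_{(P,D)\in\mathscr A}\PP(E_P\ge c\,\varepsilon_\alpha)\ge\frac14,
\qquad
\sup_{(P,D)\in\mathscr A}\PP(E_D\ge c\,\varepsilon_\alpha)\ge\frac14.
\]
The first bound holds even if $D\equiv\sigma$ is known, and the second even if $P=P_*$ is known.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $P_*$ be confining, and assume one of the following.
\begin{itemize}
\item[(i)] $f_0$ is uniform on $[-L,L]^d$ with $L>1$, and $\varepsilon:=\varepsilon_{1/2}$.
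\item[(ii)] $f_0$ is Gaussian, $N\le((s+1)M)^A$ for a fixed $A$, and $\varepsilon:=((s+1)M)^{-\beta/(2\beta+1)}$.
\end{itemize}
Then, for every $\eta>0$, there is $C_\eta$ independent of $N,M,s$ such that the estimator \eqref{eq:est} satisfies
\[
\sup_{(P,D)\in\mathscr A}\PP(E_P+E_D>C_\eta\,\varepsilon)\le\eta.
\]
In case (i), confinement is not needed when the first term of $\varepsilon_{1/2}$ attains the minimum.
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. The two theorems match in both cases: for (ii), choose $\alpha$ with $2\beta+2\alpha+d+1\ge A(2\beta+1)$. Table~\ref{tab} displays the extreme values of $s$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
Initial density & Unknown pairs ($s=0$) & Known pairs ($s=N/2$)\\
\hline
Uniform & $\min\{N^{-\beta/(2\beta+d+2)},\,M^{-\beta/(2\beta+1)}\}$ & $(NM)^{-\beta/(2\beta+1)}$\\
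Gaussian & $M^{-\beta/(2\beta+1)}$, for $N\le M^A$ & $(NM)^{-\beta/(2\beta+1)}$\\
\hline
\end{tabular}
\caption{Minimax rates, in probability, for each of the two kernels.}\label{tab}
\end{table}

\begin{remark}
With known pairs the effective sample size is $NM$. With unknown pairs, $N$ and $M$ no longer multiply. For Gaussian initial data, a population of any size polynomial in $M$ gives the same rate as two agents. For uniform initial data and $M\le N^{(2\beta+1)/(2\beta+d+2)}$, the first step alone gives the optimal rate. Theorem~\ref{thm:lower} covers randomized methods and methods that use the full likelihood. Hence neither inferring the pairs nor using higher moments improves on the order of \eqref{eq:est}.
\end{remark}

\begin{remark}
As noted in \cite{AAC}, the number of unknowns for a radial kernel does not depend on $d$. The statistical difficulty does. For $s=0$ and fixed $M$, no bounded initial density allows a rate better than $N^{-\beta/(2\beta+d+1)}$. For the model \eqref{eq:model}, this answers negatively the analogue of the question in \cite{LZTM}. In the case of the cube, the mean increment of an agent near a face is an integral of $F$ over a half-space. Recovering $F$ then requires one differentiation and the inversion of a Radon transform, which together cost $(d+1)/2$ derivatives.
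\end{remark}

\section{Dependence on the law of the noise}\label{sec:noise}

The mean-field Fokker--Planck equation associated with \eqref{eq:model} depends on the noise only through its mean and covariance \cite{AAC,PT}. The cost of hiding the pairs depends on more than this.

\begin{proposition}\label{prop:noise}
Let $d=M=1$, $s=0$, $\beta\ge1$ and $D\equiv\sigma$, and let $f_0$ be a known Gaussian density. Suppose that $F_*'>0$, that $h\|F_*\|_\infty<\sigma\sqrt{3h}$, and that $B$ is sufficiently small.
\begin{itemize}
\item[(i)] For Gaussian noise, no estimator has $E_P=O(N^{-\gamma})$ in probability, uniformly over the class, for any $\gamma>0$.
\item[(ii)] If the $\xi_i^0$ are uniform on $[-\sqrt3,\sqrt3]$, some estimator satisfies $\E E_P^2\le CN^{-2\beta/(2\beta+1)}$ uniformly over the class.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:noise}. Part (ii) combines uniform deconvolution \cite{GJ} with the identification of a monotone function from the law of its values, as in \cite{RW}.

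\section{Conclusions}\label{sec:concl}

We have found the minimax rates for the drift and diffusion kernels of a binary-interaction model when any number of pairs is observed. Under Gaussian noise, averaging over the unknown partners is optimal in order, and the unobserved pairs of each step after the first count as one observed pair.

Our constants depend on the time step, and we assume a bounded force and a nondegenerate diffusion. The estimator uses the value of $\beta$ and is not designed for fast computation. It remains to determine the rates as $\Delta t\to0$, the batch size at which random-batch regression becomes optimal, and the exact rates for nonsmooth noise.

\appendix

\section{Proof of Theorem \ref{thm:info}}\label{app:info}

Put $p_\pi(y)=\prod_iq_{i\pi(i)}(y_i)$. The density of $Y$ is the average of the $p_\pi$, so its score is $\E[S\mid Y]$, where
\[
S=\sum_i\frac{\dot q_{i\pi(i)}}{q_{i\pi(i)}}(Y_i).
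\]
We replace $S$ by a variable with the same conditional expectation and a small second moment. The tools are the classical switching of two edges and a Hoeffding decomposition. The latter is used for a related asymptotic problem in \cite{HLP}.

\paragraph{Switching identity}
Write $i'=\pi(i)$. For $j\notin\{i,i'\}$, let $\pi^{ij}$ be obtained by replacing the edges $\{i,i'\},\{j,j'\}$ with $\{i,j\},\{i',j'\}$. Define
\[
W_{ij}=\frac{\dot q_{ij}}{q_{ij}}(Y_i)\,\frac{p_{\pi^{ij}}(Y)}{p_\pi(Y)},
\qquad
W=\frac1{N-2}\sum_i\sum_{j\notin\{i,i'\}}W_{ij}.
\]
Fix $i\ne j$. A matching containing $\{i,j\}$ equals $\pi^{ij}$ for exactly $N-2$ matchings $\pi$, since the ordered pair $(i',j')$ can be any of its other edges with either orientation. Hence $\sum_\pi p_\pi W=\sum_\pi p_\pi S$ for every value of $Y$. It follows that $\E[W\mid Y]=\E[S\mid Y]$, and so $I\le\E W^2$.

We factor $W_{ij}=A_{ij}\Lambda_{ij}$, where
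\[
A_{ij}=\frac{\dot q_{ij}}{q_{ii'}}(Y_i)\,\frac{q_{i'j'}}{q_{i'i}}(Y_{i'}),
\qquad
\Lambda_{ij}=\frac{q_{ji}}{q_{jj'}}(Y_j)\,\frac{q_{j'i'}}{q_{j'j}}(Y_{j'}).
\]
Given $\pi$, these factors are independent. Their means are $0$ and $1$, and their second moments are at most $\Gamma\|\dot q_{ij}\|_*^2$ and $\Gamma^2$. Write $W=W^{(1)}+W^{(2)}$, with
\[
W^{(1)}=\sum_iA_i,\qquad A_i=\frac1{N-2}\sum_{j\notin\{i,i'\}}A_{ij},\qquad
W^{(2)}=\frac1{N-2}\sum_i\sum_{j\notin\{i,i'\}}A_{ij}(\Lambda_{ij}-1).
\]

\paragraph{Estimate for $W^{(2)}$}
Given $\pi$, each summand is a product of centered functions of two different edges. Two summands are orthogonal unless they involve the same two edges, and each pair of edges occurs in eight summands. Therefore
\begin{equation}\label{eq:W2}
\E(W^{(2)})^2\le\frac{8\Gamma^3}{(N-2)^2}\sum_{i\ne j}\|\dot q_{ij}\|_*^2.
\end{equation}

\paragraph{Estimate for $W^{(1)}$}
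We first show that, for a uniform matching $\pi$ of $m$ points and $a,b\in\R^m$,
\begin{equation}\label{eq:comb}
\E\Big(\frac1m\sum_ja_jb_{\pi(j)}\Big)^2\le C\Big(\bar a^2+\frac{|a|^2}{m^2}\Big)\frac{|b|^2}{m},
\qquad \bar a=\frac1m\sum_ja_j.
\end{equation}
For $m=2$ this follows from Cauchy--Schwarz, so let $m\ge4$. Centering $a$ and $b$ subtracts the constant $\bar a\bar b$ from the average, so we may assume $\bar a=\bar b=0$. Then $\E b_{\pi(j)}^2\le|b|^2/(m-1)$ and, for $j\ne l$,
\[
\E\, b_{\pi(j)}b_{\pi(l)}=\frac{b_jb_l}{m-1}+\frac{(b_j+b_l)^2-(|b|^2-b_j^2-b_l^2)}{(m-1)(m-3)}.
\]
This is at most $C(|b_jb_l|/m+|b|^2/m^2)$ in absolute value. Summing against $|a_ja_l|$ and using Cauchy--Schwarz gives $\E(\sum_ja_jb_{\pi(j)})^2\le C|a|^2|b|^2/m$, which proves \eqref{eq:comb}.

Given $\pi$, the variable $A_i$ is centered and depends only on $(Y_i,Y_{i'})$. Thus $\E(W^{(1)})^2\le2\sum_i\E A_i^2$. Moreover,
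\[
\E[A_i^2\mid\pi]\le\iint\Big(\frac1{N-2}\sum_{j\notin\{i,i'\}}\dot q_{ij}(y)\,q_{i'\pi(j)}(y')\Big)^2\frac{dy\,dy'}{q_*(y)q_*(y')}.
\]
Given $i'$, the matching is uniform on the other $N-2$ points. We apply \eqref{eq:comb} with $a_j=\dot q_{ij}(y)$ and $b_j=q_{i'j}(y')$, and integrate:
\[
\E[A_i^2\mid i']\le\frac{C\Gamma}{(N-2)^2}\Bigg(\Big\|\sum_{j\notin\{i,i'\}}\dot q_{ij}\Big\|_*^2+\sum_{j\ne i}\|\dot q_{ij}\|_*^2\Bigg).
\]
Restoring the term $j=i'$ in the first sum only changes $C$. We sum over $i$ and combine with \eqref{eq:W2}. Since $\Gamma\ge1$, this gives \eqref{eq:info}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Estimate for $Q_n$}
For $n\ge1$, let $\cH_n$ be generated by $\cF_{n-1}$, by $\pi^{n-1}$ and by the pairs disclosed at step $n$. Let $\cH_0$ be generated by the pairs disclosed at step $0$. Then $\cH_n\subset\cF_n\subset\cH_{n+1}$, and the $x_i^n$ are independent given $\cH_n$. For $n\ge1$ they are conditionally Gaussian, with mean within distance $C$ of $x_i^{n-1}$ and scalar covariance in $[h\sigma_0^2,C]$. Their conditional densities are therefore bounded in $L^\infty$ and in every $H^t$.

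Let $g$ be bounded with compact support, and let $t\ge0$. We claim that
\begin{align}
\E\big[|g(x_j^n-x_i^n)|^2\mid\cH_n,x_i^n\big]&\le C\|g\|_2^2,\qquad i\neq j,\label{eq:pair}\\
\E Q_0(g)&\le C(s+1)\|g\|_2^2+CN\int|\widetilde g|^2|\widetilde f_0|^2,\label{eq:Q0}\\
\E Q_n(g)&\le C(s+1)\|g\|_2^2+C_tN\|g\|_{H^{-t}}^2,\qquad n\ge1.\label{eq:Qn}
\end{align}
The bound on the densities gives \eqref{eq:pair}, which also accounts for the $2s$ agents outside $U^n$. For $i\in U^n$, condition on $\cH_n$ and $x_i^n$. By independence and \eqref{eq:pair}, the variance of $(\Theta^ng)_i$ is at most $C\|g\|_2^2/(N'-1)$. These variances sum to at most $C\|g\|_2^2$. For $n\ge1$, the conditional mean is bounded by $C_t\|g\|_{H^{-t}}$, by duality. For $n=0$ it equals $m_g(x_i^0)$, where
\begin{equation}\label{eq:mg}
m_g(x)=\int g(z)f_0(x+z)\,dz.
\end{equation}
Since $\E|m_g(x_i^0)|^2\le\|f_0\|_\infty\|m_g\|_2^2$, Plancherel's identity completes the proof of the claim.

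\paragraph{Construction of the alternatives}
The marginal law of an increment involves nonlinear functions of the kernels, so a perturbation with vanishing moments is not sufficient. We instead move identical bumps so that the first power sums of their positions stay fixed. The positions are the roots of a shifted polynomial, a familiar device in moment matching.

Fix an integer $J$ with $2J\ge2\beta+2\alpha+d+2$. For a small $\bar\vartheta>0$ and $\vartheta\in[0,\bar\vartheta]$, the equation $\prod_{m=1}^J(u-m)=\vartheta$ has smooth real roots $u_m(\vartheta)$ with $|u_m-m|<1/4$. Their derivatives are $\dot u_m=\prod_{p\ne m}(u_m-u_p)^{-1}$. Hence $\sum_m\dot u_m\varphi(u_m)$ is a divided difference of $\varphi$ of order $J-1$, and
\begin{equation}\label{eq:dd}
\Big|\sum_m\dot u_m\varphi(u_m)\Big|\le C\min\Big\{\sup_{[u_1,u_J]}|\varphi|,\ \sup_{[u_1,u_J]}|\varphi^{(J-1)}|\Big\}.
\end{equation}
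Let $0\le\psi\le1$ be smooth, nonzero and supported in $(-1/4,1/4)$, and put $b_\vartheta(u)=\sum_m\psi(u-u_m(\vartheta))$. The summands have disjoint supports in $(0,J+1)$, and $b_{\bar\vartheta}\ne b_0$.

Set $K=\lceil\varepsilon_\alpha^{-1/\beta}\rceil$, $k=2(J+1)K$ and $a=\delta k^{-\beta}$, with $\delta>0$ small. Then
\begin{equation}\label{eq:k}
(s+1)M\le k^{2\beta+1},\qquad N\le k^{2\beta+2\alpha+d+1}.
\end{equation}
For $\theta\in[0,\bar\vartheta]^K$ define
\[
v_\theta(r)=a\sum_{l=0}^{K-1}b_{\theta_l}\big(k(r-r_l)\big),\qquad r_l=\frac12+\frac l{2K}.
\]
The summands are supported in the disjoint intervals $(r_l,r_{l+1})$, and $\|v_\theta(|\cdot|)\|_{C^\beta}\le C\delta$. For the drift we use the family $(P_*+v_\theta,\sigma)$, and for the diffusion the family $(P_*,\sqrt{\sigma^2+v_\theta})$. Both lie in $\mathscr A$ for small $\delta$.

In either family, an increment with $z_i^n=z$ has density $q(y\mid z)=\Phi_y(z,v_\theta(|z|))$. Here $y\mapsto\Phi_y(z,v)$ is the density of $\mathcal N(hF_*(z)+hvz,\,h\sigma^2I_d)$ or of $\mathcal N(hF_*(z),\,h(\sigma^2+v)I_d)$, respectively. The means that occur are bounded, and for small $\delta$ the variances lie in $[h\sigma^2,1.1h\sigma^2]$. Put
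\[
q_*(y)=c\,e^{-2|y|^2/(3h\sigma^2)},\qquad w(y)=e^{-2|y|^2/(5h\sigma^2)}.
\]
Then $q_*\le q(\cdot\mid z)\le Cw$ for all $z$, and $\int w^2/q_*<\infty$. Thus Theorem~\ref{thm:info} applies with $\Gamma\le C$ to every configuration. Also, each fixed derivative of $\Phi_y$ in $(z,v)$ is bounded by $Cw(y)$ for $|z|\le1$ and $0\le v\le a$. None of these constants depends on $\delta$.

\paragraph{Estimate for the derivative of the density}
Fix $l$ and let $g_y(z)=\partial_{\theta_l}q(y\mid z)$. This function is bounded by $Caw(y)$ and supported in a shell of width $C/k$, so
\begin{equation}\label{eq:g2}
\|g_y\|_2^2\le Cw(y)^2a^2k^{-1}.
\end{equation}
We use polar coordinates and substitute $t=k(r-r_l)-u_m$ on the $m$-th bump, where $v_\theta=a\psi(t)$. This gives
\begin{gather*}
\widetilde g_y(\omega)=-\frac ak\int\psi'(t)\sum_m\dot u_m\,\Omega_t\Big(r_l+\frac{t+u_m}k\Big)\,dt,\\
\Omega_t(r)=r^{d-1}\int_{S^{d-1}}e^{-\mathrm ir\omega\cdot\nu}\,\partial_v\Phi_y(r\nu,a\psi(t))\,d\nu.
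\end{gather*}
For smooth $\chi$ one has $|\int_{S^{d-1}}e^{-\mathrm i\omega\cdot\nu}\chi(\nu)\,d\nu|\le C\langle\omega\rangle^{-(d-1)/2}$, with $C$ controlled by finitely many derivatives of $\chi$ \cite[Ch.~VIII]{Stein}. For $d=1$ this is trivial. Consequently, for $p\le J-1$ and $r\in[1/2,1]$,
\[
|\Omega_t^{(p)}(r)|\le Cw(y)\langle\omega\rangle^{p-(d-1)/2}.
\]
By \eqref{eq:dd},
\[
|\widetilde g_y(\omega)|\le Cw(y)\,\frac ak\,\langle\omega\rangle^{-(d-1)/2}\min\{1,\langle\omega\rangle/k\}^{J-1}.
\]
It follows that
\begin{equation}\label{eq:gweak}
\|g_y\|_{H^{-J}}^2\le Cw(y)^2a^2k^{-2J},
\qquad
\int|\widetilde g_y|^2|\widetilde f_0|^2\le Cw(y)^2a^2k^{-(2\alpha+d+1)}.
\end{equation}
For the second bound, use $|\widetilde f_0|\le1$ on the unit ball, and apply \eqref{eq:alpha} on $\{|\omega|>k\}$ and on each dyadic annulus in between. The sum over the annuli is geometric because $2J-2>2\alpha+d-1$.

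\paragraph{Estimate for the information}
Let $I_l(\theta)$ be the Fisher information of all the data about $\theta_l$. The laws of $X^0$ and of the disclosed pairs do not depend on $\theta$, and the scores of successive steps are martingale differences. Hence $I_l$ is the sum of the expected conditional informations of the steps.

At step $n$, apply Theorem~\ref{thm:info} to $U^n$ with $q_{ij}=q(\cdot\mid x_j^n-x_i^n)$. Then add the information in the increments with known partners, which are conditionally independent of each other and of the rest. If $N'\le2$, all partners are known and only this second contribution occurs. Using \eqref{eq:pair} for the last term of \eqref{eq:info}, we obtain
\[
I_l(\theta)\le C\int\sum_{n=0}^{M-1}\Big(\E Q_n(g_y)+\|g_y\|_2^2\Big)\frac{dy}{q_*(y)}.
\]
We insert \eqref{eq:Q0}, \eqref{eq:Qn}, \eqref{eq:g2} and \eqref{eq:gweak}, and then use \eqref{eq:k} and the choice of $J$:
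\[
I_l(\theta)\le Ca^2\Big(\frac{(s+1)M}k+\frac N{k^{2\alpha+d+1}}+\frac{NM}{k^{2J}}\Big)\le C\delta^2.
\]

\paragraph{Reduction to testing}
We finish with Assouad's argument \cite{Tsy}. For two adjacent vertices of $\{0,\bar\vartheta\}^K$, the total variation distance between the laws of the data is at most $\frac12\int_0^{\bar\vartheta}\sqrt{I_l}\,d\theta_l$. We fix $\delta$ so that this is at most $1/8$.

Given an estimator, let $\widehat\theta_l\in\{0,\bar\vartheta\}$ be the value that fits it best in $L^2$ on the $l$-th shell. On this shell the two candidates are at squared distance at least $ca^2/k$. The squared error is therefore at least $ca^2\Delta/k$, where $\Delta=\#\{l:\widehat\theta_l\ne\theta_l\}$. Under the uniform prior on the vertices, $\E\Delta\ge\frac K2(1-\frac18)$. Since $\Delta\le K$, we get $\PP(\Delta\ge K/4)\ge1/4$. On this event the error is at least $ca\ge c\,\varepsilon_\alpha$.\qed

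\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The functions $F$ and $\widehat F$ are uniformly bounded, so $E_D\le\|\widehat\Sigma-\Sigma\|_2+CE_P$. It suffices to bound $\|\widehat G-G\|_2$ for each of the two targets. Put $k=\lceil\varepsilon^{-1/\beta}\rceil$. In both cases $(s+1)M\le k^{2\beta+1}$ and $N\le k^{2t_0}$ for a fixed $t_0$. In case (i), we also have $N\le k^{2\beta+d+2}$.

\paragraph{Construction of the net}
Let $g$ be a difference of two elements of $\cG$. It is supported in the unit ball, is bounded in $C^\beta$, and has the form $p(|z|)z$ or $p(|z|)$. Its finite differences of a fixed order greater than $\beta$ and step $v$ have $L^2$ norm at most $C|v|^\beta$. Applying Plancherel's identity and averaging over $|v|\le1/\lambda$ gives
\begin{equation}\label{eq:tail}
\int_{|\omega|>\lambda}|\widetilde g|^2\le C\lambda^{-2\beta},\qquad\lambda\ge1.
\end{equation}
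Let $g_1$ be the first component of $g$, or $g$ itself in the scalar case, and define $\cR g(u)=\int_{\R^{d-1}}g_1(u,z')\,dz'$. For $d=1$, set $\cR g=g$. This function is even or odd and is supported in $[-1,1]$. By radial symmetry, $|\widetilde g(\omega)|=|\widetilde{\cR g}(|\omega|)|$. In polar coordinates this gives
\begin{equation}\label{eq:radon}
\|g\|_{H^{-t}(\R^d)}\le C\|\cR g\|_{H^{-t+(d-1)/2}(\R)}.
\end{equation}
Together with \eqref{eq:tail}, it also shows that $\cR g$ is bounded in the Besov space $B_{2,\infty}^{\beta+(d-1)/2}(\R)$.

We use the following entropy estimate \cite[\S3.3]{ET}. For $\mu>\mu'$, a bounded set in $B^\mu_{2,\infty}(\R)$ of functions supported in $[-1,1]$ can be covered by $2^k$ balls of $H^{\mu'}(\R)$ of radius $Ck^{-(\mu-\mu')}$. We intersect three such covers and choose one element of $\cG$ in each nonempty cell. This yields $\cS\subset\cG$ with $|\cS|\le8^k$, such that each $G\in\cG$ has an approximation $G^\circ\in\cS$ with
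\begin{equation}\label{eq:net}
\|G^\circ-G\|_{H^{-t}}\le Ck^{-\beta-t},\qquad t\in\Big\{0,\frac{d+1}2,t_0\Big\}.
\end{equation}

For the cube, $|\widetilde f_0(\omega)|^2\le C\prod_l\min\{1,\omega_l^{-2}\}$. Parametrize each of the two caps of the unit sphere where $|\nu_1|\ge d^{-1/2}$ by $(\nu_2,\dots,\nu_d)$. At $\omega=\tau\nu$ with $\tau\geq1$, the first factor is at most $C\tau^{-2}$, and each other factor has integral at most $C/\tau$. By symmetry in the coordinates,
\begin{equation}\label{eq:cube}
\int_{S^{d-1}}|\widetilde f_0(\tau\nu)|^2\,d\nu\le C\langle\tau\rangle^{-d-1}.
\end{equation}
Since $|\widetilde g|$ is radial, the integral in \eqref{eq:Q0} is at most $C\|g\|_{H^{-(d+1)/2}}^2$ in case (i). In case (ii) it is at most $C\|g\|_{H^{-t_0}}^2$. Hence \eqref{eq:Q0}, \eqref{eq:Qn} and \eqref{eq:net} give, in both cases,
\begin{equation}\label{eq:approx}
\E Q(G^\circ-G)\le Ck.
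\end{equation}

\paragraph{Estimate for $Q(\widehat G-G)$}
Put $e_i^n=Y_i^n-(\Theta^nG)_i$. We claim that, for $\cF_n$-measurable $u_i$ with $\max_i|u_i|\le c$,
\begin{equation}\label{eq:mgf}
\E\Big[\exp\Big(\sum_iu_i\cdot e_i^n\Big)\,\Big|\,\cF_n\Big]\le\exp\Big(C\sum_i|u_i|^2\Big).
\end{equation}
Given $\cF_n$ and $\pi^n$, the variables $Y_i^n-G(z_i^n)$ are independent, centered and uniformly subexponential, so they satisfy such a bound. It remains to treat the fluctuation of $\sum_{i\in U^n}u_i\cdot G(z_i^n)$.

Expose the partners of the agents in decreasing order of $|u_i|$, and consider the associated Doob martingale. If $i$ is already matched at its turn, the martingale does not move. Otherwise, every unmatched agent $j$ has $|u_j|\le|u_i|$. Exchanging two candidate partners of $i$ gives a bijection between the corresponding completions of the matching, and changes only four summands, all belonging to unmatched agents. The martingale increment is therefore at most $8\|G\|_\infty|u_i|$ in absolute value. Hoeffding's lemma now gives \eqref{eq:mgf}.

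For $g=G'-G$, the loss in \eqref{eq:est} at $G'$ minus the loss at $G$ equals $Q(g)-2Z(g)$, where $Z(g)=\sum_{n,i}(\Theta^ng)_i\cdot e_i^n$. By \eqref{eq:mgf}, there is a constant $\kappa>0$ with $\E\exp\{\kappa(\pm2Z(g)-Q(g)/2)\}\le1$. Thus, with probability at least $1-\eta/4$,
\[
2|Z(g)|\le\tfrac12Q(g)+\kappa^{-1}\log(8|\cS|/\eta)\qquad\text{for all }G'\in\cS.
\]
Comparing the losses at $\widehat G$ and $G^\circ$ gives $Q(\widehat G-G)\le3Q(G^\circ-G)+C_\eta k$. By \eqref{eq:approx} and Markov's inequality,
\begin{equation}\label{eq:pred}
\PP\big(Q(\widehat G-G)\le C_\eta k\big)\ge1-\eta/2.
\end{equation}
It remains to bound $Q(g)$ from below, simultaneously for all $g\in\cS-G$.

\paragraph{Coercivity at the first step}
Suppose that we are in case (i) with $\varepsilon=N^{-\beta/(2\beta+d+2)}$. Then $s\le N^{(2\beta+1)/(2\beta+d+2)}$. We may assume $N'\ge N/2$, since otherwise $N$ is bounded and the theorem is trivial.

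Let $V(u)=\int_{-\infty}^u\cR g$. Take $x=(L-u,x')$ with $0\le u\le L$ and $|x'|_\infty\le L-1$. The first component of the function $m_g$ in \eqref{eq:mg} then equals $(2L)^{-d}V(u)$. Hence $\int|m_g|^2f_0\ge c\|V\|_{L^2(0,L)}^2$.

On $[1,L]$ the function $V$ equals a constant $V_\infty$, so $|V_\infty|\le C\|V\|_{L^2(0,L)}$. The function $V-V_\infty\mathbf 1_{(0,\infty)}$ is supported in $[-1,1]$, is even or odd almost everywhere, and has derivative $\cR g-V_\infty\delta_0$. Since $\delta_0\in H^{-1}(\R)$, we get $\|\cR g\|_{H^{-1}}\le C\|V\|_{L^2(0,L)}$. By \eqref{eq:radon},
\begin{equation}\label{eq:stab}
\int|m_g|^2f_0\ge c\|g\|_{H^{-(d+1)/2}}^2\ge c\|g\|_2^{2+(d+1)/\beta}.
\end{equation}
For the last inequality, \eqref{eq:tail} gives $\|g\|_2^2\le C\lambda^{d+1}\|g\|_{H^{-(d+1)/2}}^2+C\lambda^{-2\beta}$, and we take $\lambda$ to be a large multiple of $\|g\|_2^{-1/\beta}$.

Now condition on $\cH_0$, and put $\Delta_i=(\Theta^0g)_i-m_g(x_i^0)$ for $i\in U^0$. Hoeffding's inequality, conditionally on $x_i^0$, gives $\E e^{c_0N'|\Delta_i|^2}\le C$ for some $c_0\in(0,1]$. By convexity, $\E e^{c_0\sum_i|\Delta_i|^2}\le C$. Moreover,
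\[
Q_0(g)\ge\frac12\sum_{i\in U^0}|m_g(x_i^0)|^2-\sum_{i\in U^0}|\Delta_i|^2.
\]
The terms of the first sum are independent and bounded, and $e^{-v}\le1-cv$ for $v$ in any bounded subset of $[0,\infty)$. Cauchy--Schwarz and \eqref{eq:stab} therefore give
\[
\E e^{-Q_0(g)}\le\E e^{-c_0Q_0(g)/2}\le C\exp\big(-cN\|g\|_2^{2+(d+1)/\beta}\big).
\]
By Markov's inequality and a union bound, with probability at least $1-\eta/2$ we have $cN\|g\|_2^{2+(d+1)/\beta}\le Q_0(g)+C_\eta k$ for all $g\in\cS-G$. Since $N\ge ck^{2\beta+d+2}$, this and \eqref{eq:pred} yield $\|\widehat G-G\|_2\le C_\eta k^{-\beta}$. Confinement has not been used.

\paragraph{Coercivity at the later steps}
In the remaining cases $(s+1)M\ge ck^{2\beta+1}$. By \eqref{eq:pred}, it suffices to show that, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:goal}
c_\eta(s+1)M\|g\|_2^2\le Q(g)+C_\eta k\qquad\text{for all }g\in\cS-G.
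\end{equation}
This is trivial if $M=1$ and $s=0$. If $M=1$ and $s\ge1$, the differences within the disclosed pairs are independent, with density bounded below on the unit ball. Then $\E e^{-Q_0(g)}\le e^{-cs\|g\|_2^2}$, and a union bound gives \eqref{eq:goal}.

Let $M\ge2$ and $R>0$. Call $\{i,j\}$ close at step $n\ge1$ if $|x_i^{n-1}-x_j^{n-1}|\le R$. Let $\rho_n$ be the fraction of close pairs among those disclosed at step $n$, or among all $\binom N2$ pairs if $s=0$. It is $\cH_n$-measurable. We claim that
\begin{equation}\label{eq:lap}
\E[e^{-Q_n(g)}\mid\cH_n]\le\exp\big(-c_R(s+1)\rho_n\|g\|_2^2\big).
\end{equation}
The argument is an exponential form of the use of conditional independence for coercivity in \cite{LMT,WSL}.

Work conditionally on $\cH_n$, and let $v_{ij}$ be the trace of the covariance of $g(x_j^n-x_i^n)$ given $x_i^n$. The event $|x_i^n-x_i^{n-1}|\le1$ has probability at least $c$. On this event, for a close pair, the density of $x_j^n-x_i^n$ given $x_i^n$ is at least $c_R$ on $\{|z|\le2\}$. Write $v_{ij}=\frac12\E|g(z)-g(z')|^2$, with $z,z'$ independent copies of this difference, and restrict to $|z|\le1<|z'|\le2$, where $g(z')=0$. This shows that
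\begin{equation}\label{eq:var}
\E[v_{ij}\mid\cH_n]\ge c_R\|g\|_2^2\qquad\text{for close pairs}.
\end{equation}
If $s\ge1$, the close disclosed pairs contribute $s\rho_n$ independent bounded terms to $Q_n(g)$, each of mean at least $c_R\|g\|_2^2$. This proves \eqref{eq:lap} in that case.

If $s=0$, put $T_i=(N-1)^{-1/2}\sum_{j\ne i}g(x_j^n-x_i^n)$. Then $Q_n(g)\ge N^{-1}\sum_i|T_i|^2$, so $e^{-Q_n(g)}\le N^{-1}\sum_ie^{-|T_i|^2}$ by convexity. Given $x_i^n$, the vector $T_i$ is a sum of independent bounded terms, and its covariance $\mathsf C_i$ is bounded. Apply $\cos v\le1-v^2/3$, valid for $|v|\le1$, to the symmetrization of each term. For $|\zeta|$ below a small constant this gives
\[
\big|\E[e^{\mathrm i\zeta\cdot T_i}\mid\cH_n,x_i^n]\big|\le e^{-\zeta^\top\mathsf C_i\zeta/3}\le1-c\,\zeta^\top\mathsf C_i\zeta.
\]
For other $\zeta$ we use the bound $1$. Integrating over $\zeta\sim\mathcal N(0,2I)$, we find
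\[
\E[e^{-|T_i|^2}\mid\cH_n,x_i^n]\le1-c\operatorname{tr}\mathsf C_i=1-\frac c{N-1}\sum_{j\ne i}v_{ij}.
\]
Averaging over $i$ and using \eqref{eq:var} proves \eqref{eq:lap}.

Iterating \eqref{eq:lap} and taking a union bound shows that, with probability at least $1-\eta/4$,
\begin{equation}\label{eq:rho}
c_R(s+1)\|g\|_2^2\sum_{n=1}^{M-1}\rho_n\le Q(g)+C_\eta k\qquad\text{for all }g\in\cS-G.
\end{equation}
Finally, let $\bar r_n$ be the mean of $|x_i^n-x_j^n|$ over $i\ne j$, and let $\mathcal M_n=N^{-1}\sum_i|x_i^n|^2$. Confinement gives $z\cdot F(z)\ge c|z|-C$. Since $F$ is odd and $F,D$ are bounded,
\[
\E[\mathcal M_{n+1}-\mathcal M_n\mid X^n]\le C-\frac h{N(N-1)}\sum_{i\ne j}(x_j^n-x_i^n)\cdot F(x_j^n-x_i^n)\le C-c\,\bar r_n.
\]
Summing, and using $\E\mathcal M_0\le C$, gives $\sum_{n=0}^{M-2}\E\bar r_n\le C(M-1)$. The pairs disclosed at step $n$ are uniform and independent of $X^{n-1}$, so $\E(1-\rho_n)\le\E\bar r_{n-1}/R$. For $R$ large, depending on $\eta$, Markov's inequality gives $\sum_{n=1}^{M-1}\rho_n\ge(M-1)/2$ with probability at least $1-\eta/4$. Together with \eqref{eq:rho}, this proves \eqref{eq:goal}.\qed

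\section{Proof of Proposition \ref{prop:noise}}\label{app:noise}

Part (i) follows from Theorem~\ref{thm:lower}, because $\alpha$ can be taken arbitrarily large.

For (ii), take $B$ so small that every admissible $F$ is increasing, with $c\le F'\le C$ almost everywhere on $[-2,2]$. Put $\ell=\sigma\sqrt{3h}$, so that $h\|F\|_\infty=h\|F_*\|_\infty<\ell$. Let $Z=x_2^0-x_1^0$, whose Gaussian law is known, and set $T_F(t)=\PP(hF(Z)\ge t)$. Each increment is distributed as $hF(Z)$ plus an independent uniform variable on $[-\ell,\ell]$. Its density is bounded by $1/(2\ell)$, and equals $T_F(t)/(2\ell)$ at the point $\ell+t$ whenever $|t|<\ell$.

The interval $\mathcal I=hF([-1,1])$ does not depend on $F$. The identity $T_F(hF(z))=\PP(Z\ge z)$ shows that $T_F$ is bounded in $C^\beta$ on a fixed neighborhood of $\mathcal I$, and that $T_F'\le-c$ there. Given the matching, increments from different pairs are independent. The variance of a kernel density estimator is therefore at most twice its value for an independent sample. With a compactly supported kernel of sufficiently high order and bandwidth $b=cN^{-1/(2\beta+1)}$, we obtain an estimator $\widehat T$ with
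\[
\E\|\widehat T-T_F\|_{L^2(\mathcal I)}^2\le C\Big(b^{2\beta}+\frac1{Nb}\Big)\le CN^{-2\beta/(2\beta+1)}.
\]
For admissible $F_1,F_2$ and $|z|\le1$,
\[
c|F_1(z)-F_2(z)|\le\big|T_{F_2}(hF_1(z))-T_{F_2}(hF_2(z))\big|=|T_{F_2}-T_{F_1}|(hF_1(z)).
\]
A change of variables gives $\|F_1-F_2\|_2\le C\|T_{F_1}-T_{F_2}\|_{L^2(\mathcal I)}$. An admissible $\widehat F$ that minimizes $\|\widehat T-T_{\widehat F}\|_{L^2(\mathcal I)}$ to within $1/N$ therefore has the stated risk.\qed

\end{document}
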